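\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\E}{E}
\renewcommand{\phi}{\varphi}
\newcommand{\ourparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\XT}{X_{\mathbb{T}}}
\newcommand{\XS}{X_{\mathbb{S}}}
\newcommand{\xA}{\mathbf{x}_{\mathbb{A}}}
\newcommand{\xT}{\mathbf{x}_{\mathbb{T}}}
\newcommand{\xS}{\mathbf{x}_{\mathbb{S}}}
\newcommand{\pT}{\pi_{\mathbb{T}}}
\newcommand{\pS}{\pi_{\mathbb{S}}}
\newcommand{\pP}{\pi_{\Phi}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\vv}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
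{\Large\bf Guessing the Noise: A Simple Proof of the Privacy Bounds\\[2pt]
for Randomised Secure Computations}\\
\bigskip
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The output of a secure computation says something about the private inputs,
and distorting it with secret noise makes it say less.
Ah-Fat and Huth proved that the resulting privacy gain, measured by their
$(\alpha,g)$-entropy, is never negative, and that it is at most the R\'enyi
entropy of the noise if the distortion is injective for each value of the noise.
We give a simpler proof of these bounds in their full generality.
The upper bound comes from a single attack: guess the noise, undo it, and
proceed as if the true output had been opened.
The only analytic tool is that a concave function lies below its tangents.
The argument does not separate $\alpha<1$ from $\alpha>1$, and it covers the
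Shannon entropy and the min-entropy without taking limits.
\end{abstract}

\section{Introduction}

We consider a public function $f$ whose integer arguments are supplied, in
private, by several parties. Secure Multi-Party Computation (SMC) lets these
parties learn the output $O$ of $f$ and nothing else. But $O$ itself may
reveal much about the inputs. Ah-Fat and Huth \cite{AH} therefore proposed to
open a distorted output $O'=h(O,\Phi)$ instead, where $\Phi$ is a secret random
\emph{virtual input} with distribution $\pP$.

They measure privacy by a conditional entropy that depends on an order
$\alpha$ and a gain function $g$. Their main theoretical result bounds the
amount $\Gamma_{\alpha,g}$ by which this entropy grows when $O'$ replaces $O$:
\begin{equation}\label{eq:main}
0\;\leq\;\Gamma_{\alpha,g}\;\leq\;\HH_\alpha(\pP).
\end{equation}
The lower bound holds for every $h$, and the upper bound holds when all the
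maps $h(\cdot,\phi)$ are injective. These are Theorems~1 and~2 and
Corollaries~1--3 of \cite{AH}. (Numbers and comparisons refer to the arXiv
version. Its Theorems~3 and~4, on numerical optimisation, are a separate
matter.)

The original proof estimates nested sums and norms through a series of
inequalities, each of which changes direction at $\alpha=1$. The orders $1$ and
$\infty$ are then reached through a convergence lemma. We prove all
of~(\ref{eq:main}) by comparing attackers instead. Specifically:
\begin{enumerate}
\item We absorb the gain function into the prior distribution, after which the
entropy is the value of a guessing game.
\item We obtain the lower bound from an attacker who sees $O$ and distorts it
herself.
\item We obtain the upper bound from an attacker who sees $O'$ and guesses
$\Phi$. The term $\HH_\alpha(\pP)$ is the price of that guess.
\end{enumerate}
The proof is self-contained and uses no result of \cite{AH} or of any other
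paper.

\ourparagraph{Outline of Paper}
Section~\ref{sec:related} credits earlier work, and
Section~\ref{sec:background} sets up the model. The guessing game is described
in Section~\ref{sec:guessing}, and both bounds are proved in
Section~\ref{sec:theory}. Section~\ref{sec:discussion} compares the two proofs,
and Section~\ref{sec:conclusion} sums up.

\section{Related Works}\label{sec:related}

\paragraph{Information flow in SMC}
The model and the bounds~(\ref{eq:main}) are due to Ah-Fat and Huth \cite{AH}.
Their entropy combines Arimoto's conditional R\'enyi entropy \cite{Arimoto}
with the gain functions of Alvim et al.\ \cite{Alvim}. Theirs is the only proof
we know of the upper bound in this generality.

\paragraph{Data processing}
The lower bound is a data-processing inequality, and short proofs of such
inequalities are known. Khouzani and Malacaria \cite[Proposition~2]{KM}, for
instance, treat a large class of entropies by Jensen's inequality. Our argument
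for this half is the standard one of simulating a channel and fixing its coins.
The simplification lies in the upper bound, and in deriving both halves for all
orders from the same lemma.

\paragraph{Entropy and guessing}
Lemma~\ref{lem:guess} below is a known extension of Gibbs' inequality. Liao,
Kosut, Sankar and Calmon \cite[Lemma~1]{LKSC} state it for
$1\leq\alpha\leq\infty$ in terms of their $\alpha$-loss, which is our function
$\ell$ up to sign and an additive constant. Ding, Zarrabian and Sadeghi
\cite[Section~IV]{DZS} state it for all orders in terms of power means. For
$\alpha<1$ the idea goes back to Campbell's coding theorem \cite{Campbell}.
Paying for a missing value by guessing it is also a familiar idea: it explains
the chain rule for min-entropy \cite{DORS}, and its counterpart in source
coding is the two-part code. Our contribution is to observe that these
ideas prove~(\ref{eq:main}) for every $\alpha$ and $g$.

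\section{Background and Notations}\label{sec:background}

\ourparagraph{Notations}
Random variables take finitely many values, and $\log$ has base $2$. We write
$\norm{u}_\alpha=(\sum_i u_i^\alpha)^{1/\alpha}$ and
$\norm{u}_\infty=\max_i u_i$ for a non-negative vector $u=\vv{u_i}_i$. For an
order $0<\alpha\leq\infty$ we put
\[
\rho=1-1/\alpha,
\]
so that $\rho=0$ for $\alpha=1$ and $\rho=1$ for $\alpha=\infty$.

\ourparagraph{R\'enyi entropy}
For $\alpha\neq1$, the conditional R\'enyi entropy of $W$ given $Y$ is
\[
\HH_\alpha(W\mid Y)=-\frac1\rho\log\sum_y\norm{\vv{p(w,y)}_w}_\alpha ,
\]
and $\HH_1(W\mid Y)=-\E\log p(W\mid Y)$ is the conditional Shannon entropy. If
$Y$ is constant and $W$ has distribution $\pi$, we obtain the R\'enyi entropy
$\HH_\alpha(\pi)$.

\ourparagraph{$(\alpha,g)$-entropy}
A \emph{gain function} assigns a reward $g(w,x)\in[0,1]$ to each guess $w$ in a
finite set $\cW$ and each value $x$ of a secret $X$. It is \emph{positive} if
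$\sum_w g(w,x)>0$ for all $x$, and \emph{unitary} if all these sums equal $1$.
With $p_g(w,y)=\sum_x p(x,y)\,g(w,x)$, the entropy of \cite{AH}
is\footnote{The formulas displayed in \cite{AH} for the orders $1$ and $\infty$
omit the averaging with weights $p(y)$. We restore it, as Lemma~1 there
requires.}
\[
\HH_{\alpha,g}(X\mid Y)=
\begin{cases}
\displaystyle-\frac1\rho\log\sum_y\norm{\vv{p_g(w,y)}_w}_\alpha
 &\text{if }\alpha\neq1,\\[3ex]
\displaystyle-\sum_{w,y\,:\,p_g(w,y)>0}p_g(w,y)\log\frac{p_g(w,y)}{p(y)}
 &\text{if }\alpha=1\text{ and $g$ is unitary.}
\end{cases}
\]

\ourparagraph{Function randomisation}
The parties who compute $f\colon\Z^n\to\Z$ are divided into attackers, targets
and spectators, whose inputs are independent. Conditioning on the attackers'
input $\xA$ thus amounts to fixing it. The inputs $\XT$ of the targets and
$\XS$ of the spectators have distributions $\pT$ and $\pS$. The virtual input
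$\Phi$ has distribution $\pP$ on $\Z^v$ and is independent of all these inputs.

An \emph{approximation} of $f$ is a function
$f'(\mathbf{x},\phi)=h(f(\mathbf{x}),\phi)$ with
$h\colon\Z\times\Z^v\to\Z$. It is \emph{close} if $h(\cdot,\phi)$ is injective
for every $\phi$. The two outputs are $O=f(\xA,\XT,\XS)$ and $O'=h(O,\Phi)$,
and the \emph{privacy gain} is
\[
\Gamma_{\alpha,g}=\HH_{\alpha,g}(\XT\mid O')-\HH_{\alpha,g}(\XT\mid O).
\]
In the notation of \cite{AH}, this is
$\mathsf{awae}^{f',\pP}_{\alpha,g}(\xA)-\mathsf{awae}^{f}_{\alpha,g}(\xA)$.

\begin{assumption}
From now on, $\xA$, $\pT$, $\pS$, $\pP$ and $0<\alpha\leq\infty$ are arbitrary.
As in \cite{AH}, the gain function $g$ is positive, and it is unitary if
$\alpha=1$.
\end{assumption}

\section{Conditional Entropy Via Guessing Strategies}\label{sec:guessing}

For a random variable $T$ with values in $[0,1]$, let $\M[T]$ be its power mean
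of exponent $\rho$:
\[
\M[T]=(\E T^\rho)^{1/\rho}\quad\text{if }\rho\neq0,
\qquad\qquad
\M[T]=\exp(\E\ln T)\quad\text{if }\rho=0.
\]
As usual, $\M[T]=0$ if $\rho\leq0$ and $T$ vanishes with positive probability.
We read off from these formulas that
\begin{equation}\label{eq:product}
\M[ST]=\M[S]\cdot\M[T]\qquad\text{for independent $S$ and $T$.}
\end{equation}
We can also write $\M[T]=\ell^{-1}(\E\ell(T))$, where $\ell(t)=t^\rho/\rho$ if
$\rho\neq0$ and $\ell(t)=\ln t$ if $\rho=0$, with $\ell(0)=-\infty$ if
$\rho\leq0$. Since $\ell'(t)=t^{-1/\alpha}$, the function $\ell$ is strictly
increasing and concave \emph{for every $\alpha$}. In particular, $S\leq T$
implies $\M[S]\leq\M[T]$.

\begin{definition}
A \emph{strategy} $q$ for guessing $W$ from $Y$ assigns to each observation $y$
a probability distribution $q(\cdot\mid y)$ on the domain of $W$. Its
\emph{score} is $\M[q(W\mid Y)]$, the power mean of the probability that it
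gives to the right answer.
\end{definition}

\begin{lemma}\label{lem:guess}
The best score for guessing $W$ from $Y$ is attained and equals
$2^{-\HH_\alpha(W\mid Y)}$.
\end{lemma}

\begin{proof}
For $\alpha=\infty$ the score is $\sum_{w,y}p(w,y)\,q(w\mid y)$, whose maximum
is $\sum_y\max_w p(w,y)$, as claimed.

For finite $\alpha$, put $n_y=\norm{\vv{p(w,y)}_w}_\alpha$ and define a
strategy by $s(w\mid y)=(p(w,y)/n_y)^\alpha$, arbitrarily where $n_y=0$. Let
$q$ be any strategy. At a pair $(w,y)$ of positive probability we have,
omitting arguments, $p\,\ell'(s)=n_y$. As $\ell$ lies below its tangent at $s$,
\[
p\,\ell(q)\;\leq\;p\,\ell(s)+n_y\,(q-s).
\]
Sum over these pairs. For each $y$, the values of $s$ add up to $1$ and those
of $q$ to at most $1$. Hence $\E\ell(q(W\mid Y))\leq\E\ell(s(W\mid Y))$, and
$s$ is optimal.

If $\alpha=1$, then $s(w\mid y)=p(w\mid y)$. Otherwise $p\,s^\rho=n_y\,s$, so
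$s$ scores $(\sum_y n_y)^{1/\rho}$. Either way the score is
$2^{-\HH_\alpha(W\mid Y)}$ by definition.
\end{proof}

\section{Bounds for Virtual Input Randomisation}\label{sec:theory}

We first dispose of the gain function. Adjoin a variable $W$ with values in
$\cW$, and give $(W,\XT,\XS,\Phi)$ the new distribution
\[
P(w,\xT,\xS,\phi)=\frac1c\;g(w,\xT)\,\pT(\xT)\,\pS(\xS)\cdot\pP(\phi),
\]
where $c=\sum_{w,\xT}g(w,\xT)\,\pT(\xT)>0$. Under $P$, the virtual input still
has distribution $\pP$, and it is \emph{independent of the pair $(W,O)$}.

For $Y=O$ and for $Y=O'$ we have $P(w,y)=p_g(w,y)/c$. If $\alpha\neq1$, the
entropy $\HH_\alpha(W\mid Y)$ under $P$ is therefore the original
$\HH_{\alpha,g}(\XT\mid Y)$ plus the constant $(\log c)/\rho$. If $\alpha=1$,
then $g$ is unitary, so $c=1$ and $P(y)=p(y)$, and the two entropies are equal.
Thus
\begin{equation}\label{eq:gain}
\Gamma_{\alpha,g}=\HH_\alpha(W\mid O')-\HH_\alpha(W\mid O).
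\end{equation}
The next two proofs take place under $P$. In the first one, an attacker who
sees $O$ distorts it herself.

\begin{theorem}\label{thm:lower}
If $f'$ is an approximation of $f$, then $\Gamma_{\alpha,g}\geq0$.
\end{theorem}

\begin{proof}
Let $q'$ be a best strategy for guessing $W$ from $O'$. Each $\phi$ in the
support of $\pP$ gives a strategy $q_\phi(w\mid o)=q'(w\mid h(o,\phi))$ for
guessing $W$ from $O$. By independence,
\[
\E\ell(q'(W\mid O'))=\sum_\phi\pP(\phi)\,\E\ell(q_\phi(W\mid O)).
\]
So some $q_\phi$ scores at least as well as $q'$. Lemma~\ref{lem:guess} gives
$\HH_\alpha(W\mid O)\leq\HH_\alpha(W\mid O')$, and we conclude
by~(\ref{eq:gain}).
\end{proof}

In the second one, an attacker who sees $O'$ guesses the virtual input and
undoes the distortion.

\begin{theorem}\label{thm:upper}
If $f'$ is a close approximation of $f$, then
$\Gamma_{\alpha,g}\leq\HH_\alpha(\pP)$.
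\end{theorem}

\begin{proof}
Let $d_\phi\colon\Z\to\Z$ be a left inverse of the injection $h(\cdot,\phi)$,
so that $d_\Phi(O')=O$. Let $q$ be a best strategy for guessing $W$ from $O$,
and let $r$ be a best strategy for guessing $\Phi$ from a constant observation.
Then
\[
q'(w\mid o')=\sum_\phi r(\phi)\,q(w\mid d_\phi(o'))
\]
is a strategy for guessing $W$ from $O'$. Keeping only the term $\phi=\Phi$,
in which the guess of the noise is right, we get
\begin{equation}\label{eq:key}
q'(W\mid O')\;\geq\;r(\Phi)\cdot q(W\mid O).
\end{equation}
The two factors are independent. By Lemma~\ref{lem:guess}
and~(\ref{eq:product}),
\[
2^{-\HH_\alpha(W\mid O')}
\;\geq\;\M[q'(W\mid O')]
\;\geq\;\M[r(\Phi)]\cdot\M[q(W\mid O)]
\;=\;2^{-\HH_\alpha(\pP)}\cdot2^{-\HH_\alpha(W\mid O)},
\]
and we conclude by~(\ref{eq:gain}).
\end{proof}

This completes the proof of~(\ref{eq:main}), the orders $1$ and $\infty$
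included. Let us see on an example that the upper bound can be reached.

\begin{example}
Let $\XT$ be uniform on $D=\{0,\dots,m-1\}$, let $O=\XT$, and let $\pP$ be any
distribution on $D$. Take $\cW=D$, with $g(w,x)=1$ if $w=x$ and $g(w,x)=0$
otherwise. Define a close approximation by $h(o,\phi)=(o+\phi)\bmod m$ for $o$
in $D$, and $h(o,\phi)=o$ elsewhere. Here $O$ reveals $\XT$. In contrast, $O'$
is independent of $\Phi$, and guessing $\XT$ from $O'$ is the same task as
guessing $\Phi$. So $\Gamma_{\alpha,g}=\HH_\alpha(\pP)$ for every $\alpha$.
\end{example}

\section{Discussion and Future Works}\label{sec:discussion}

For $\alpha>1$, the proof in \cite{AH} uses Minkowski's inequality, the
superadditivity of $t^\alpha$, and Jensen's inequality for $t^{1/\alpha}$ with
weights proportional to $\pP(\phi)^\alpha$. It uses the three reversed
inequalities for $\alpha<1$, a limit for $\alpha=\infty$, and L'H\^opital's
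rule for $\alpha=1$. Here, all of this is replaced by one tangent inequality,
in a lemma that mentions neither noise nor gain functions. The comparison of
$O'$ with $O$ is the pointwise inequality~(\ref{eq:key}), which holds for any
strategies $q$ and $r$ and does not involve $\alpha$. The Jensen weights of
\cite{AH} also acquire a meaning: they are the best strategy $r$ for guessing
the noise.

The argument is unchanged if $\pP$ has countably infinite support. All the
expectations exist because $\ell$ is bounded above on $[0,1]$. The proof of
Lemma~\ref{lem:guess} applies whenever $\HH_\alpha(W\mid Y)$ is finite, since
$\sum_y n_y$ and $\E\ell(s(W\mid Y))$ are then finite. This condition is
automatic when $W$ ranges over the finite set $\cW$. For $\Phi$ we may assume
it, since Theorem~\ref{thm:upper} is otherwise trivial.

The attack also adapts to approximations that are not close. Suppose that every
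$h(\cdot,\phi)$ is at most $k$-to-one. Having guessed $\phi$, the attacker
picks a preimage of $o'$ uniformly at random, or any integer if there is none.
Then~(\ref{eq:key}) holds with an extra factor $1/k$ on the right, and so
$\Gamma_{\alpha,g}\leq\HH_\alpha(\pP)+\log k$.

Our attacker ignores $O'$ when she guesses $\Phi$. Letting $r$ depend on $O'$
may give sharper bounds for particular functions $f$, which could help to
certify the virtual distributions that \cite{AH} computes numerically. We leave
this for future work.

\section{Conclusion}\label{sec:conclusion}

We reproved the bounds of Ah-Fat and Huth on the privacy gained from a virtual
input, for all the orders and gain functions that they allow. Once entropy is
read as the score of a best guess, each bound is a short reduction between two
attackers. Noise cannot help an attacker, because she could have added it
herself. Reversible noise cannot cost her more than its entropy, because she
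can guess it.

\begin{thebibliography}{9}

\bibitem{AH}
P.~Ah-Fat and M.~Huth.
Optimal accuracy-privacy trade-off for secure multi-party computations.
arXiv:1803.00436, 2018. Journal version: Optimal accuracy-privacy trade-off for
secure computations, \emph{IEEE Transactions on Information Theory}, 65(5),
2019.

\bibitem{Arimoto}
S.~Arimoto.
Information measures and capacity of order $\alpha$ for discrete memoryless
channels. In \emph{Topics in Information Theory}, Colloq.\ Math.\ Soc.\
J.~Bolyai 16, pages 41--52, 1977.

\bibitem{Alvim}
M.~S. Alvim, K.~Chatzikokolakis, C.~Palamidessi, and G.~Smith.
Measuring information leakage using generalized gain functions.
In \emph{IEEE Computer Security Foundations Symposium}, pages 265--279, 2012.

\bibitem{KM}
MHR.~Khouzani and P.~Malacaria.
Generalised entropies and metric-invariant optimal countermeasures for
information leakage under symmetric constraints. arXiv:1811.09652, 2018.

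\bibitem{LKSC}
J.~Liao, O.~Kosut, L.~Sankar, and F.~du~Pin Calmon.
Tunable measures for information leakage and applications to privacy-utility
tradeoffs. \emph{IEEE Transactions on Information Theory}, 65(12):8043--8066,
2019. arXiv:1809.09231.

\bibitem{DZS}
N.~Ding, M.~A. Zarrabian, and P.~Sadeghi.
A cross entropy interpretation of R\'enyi entropy for $\alpha$-leakage.
arXiv:2401.15202, 2024.

\bibitem{Campbell}
L.~L. Campbell.
A coding theorem and R\'enyi's entropy.
\emph{Information and Control}, 8(4):423--429, 1965.

\bibitem{DORS}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith.
Fuzzy extractors: How to generate strong keys from biometrics and other noisy
data. \emph{SIAM Journal on Computing}, 38(1):97--139, 2008.

\end{thebibliography}

\end{document}
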